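# Deducing Ancestral Relations from Low-Order Conditional Independencies

Claude

*Autonomous unpublished manuscript*

## Abstract

Causal discovery with latent confounders faces two obstacles: conditional independence (CI) tests of high order are unreliable, and the number of candidate graphs is enormous. Ancestral Causal Inference (ACI) addresses both by replacing graphs with partial orders, which it links to low-order CIs through seven logical rules. Its authors conjectured in 2016 that the rules yield every ancestral and non-ancestral relation identifiable from CIs of order at most one. In this paper, we prove a stronger statement: every assignment of such CIs and ancestral relations that obeys the rules comes from a DAG with latent variables. Thus, at order one, ACI agrees with exact search over graphs even on incomplete or conflicting inputs. We show that completeness fails at every order $k\ge2$ and that, for oracle inputs, one additional rule restores it for all $k$. Finally, we prove that rules on boundedly many variables can characterize the realizable assignments of order $k$ if and only if $k\le2$.

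## 1 Introduction

In many applications one wants to know whether a variable is a cause of another, directly or indirectly. In a directed acyclic graph (DAG), this asks whether one node is an ancestor of the other. Conditional independencies constrain the answer even when some nodes are unobserved. With few samples, however, only CIs with small conditioning sets can be tested reliably.

Magliacane, Claassen, and Mooij (2016) proposed to reason about ancestors without constructing graphs. Their method, ACI, searches over partial orders on the observed variables and discards those that violate certain rules. For example, suppose that $(c\perp d\mid a)$ is the only CI of order at most one over $\{a,b,c,d\}$. The rules imply that $a$ is an ancestor of $c$ or of $d$, and that $b$ is an ancestor of no other variable.

The rules are sound, but a partial order might satisfy them without belonging to any DAG that explains the CIs. ACI could then miss valid conclusions. Its authors conjectured that the rules are *order-1-complete*, meaning that they imply all ancestral and non-ancestral relations identifiable from oracle CIs of order at most one. They left a more detailed study of completeness to future work. We settle the conjecture and the corresponding question for every order.

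**Previous Work.** Claassen and Heskes (2011) gave a logical calculus that recovers all invariant edge marks from an oracle of unrestricted order. It includes a rule for "inferred blocking nodes", which refers to arbitrarily long sequences of variables and is not part of ACI. Spirtes (2001) showed that the FCI algorithm remains sound when its tests are cut off at a given order. Hyttinen, Eberhardt, and Järvisalo (2014) obtain exact answers by optimizing over all graphs. In the six-variable experiments of Magliacane et al., this method and ACI performed equally well. To our knowledge, no proof of their agreement has been given.

Our approach comes from Wienöbst and Liśkiewicz (2020), who study DAGs without latent variables. They show that an edge can be added without changing any CI of order at most $k$, provided that its endpoints are never independent, it creates no cycle, and one local rule does not forbid it. That local rule turns out to be the composition of two ACI rules. We use their idea of inserting all unforbidden edges to build a DAG from a solution of the rules. Their argument starts from a DAG that already explains the CIs, whereas ours has to start from the rules alone.

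The graph we construct has appeared in other settings. If the CIs and the order come from a DAG without latent variables, it is the $k$-closure of Kocaoglu (2023). For CIs of unrestricted order, it is the graph that Sadeghi (2017) uses to study faithfulness, with axioms closely related to rules A1 and A2 below.

Li (2008) showed that DAG independence models admit no axiomatization by disjunctive clauses, because they are not closed under marginalization. With latent variables this obstacle disappears, so our negative result needs a different argument.

**Our Results.** We prove that the ACI rules characterize exactly which CIs of order at most one and which ancestral relations can occur together (Theorem 1). This implies the conjecture and also covers background knowledge and weighted, conflicting inputs.

For every $k\ge2$, we show that ACI misses an identifiable causal relation (Proposition 2). We give one additional rule that makes it complete for oracle inputs of every order (Theorem 2).

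For arbitrary inputs, we show that an exact characterization by rules on boundedly many variables still exists at order two, but at no higher order (Theorem 3).

**Structure of the paper.** Section 2 fixes notation and Section 3 states the rules. Section 4 constructs a graph from a solution of the rules, and Section 5 derives the completeness results. Section 6 determines the limits of local rules, and Section 7 concludes. The longer proofs are in the appendix.

## 2 Preliminaries

Let $V$ be a set of $n$ observed variables. A *causal model* over $V$ is a DAG whose node set contains $V$. The other nodes are latent. As in ACI, there is no selection bias. Every node counts as its own ancestor and descendant.

We also use graphs with edges $\to$ and $\leftrightarrow$ and at most one edge per pair of nodes. Such a graph is *ancestral* if it has no directed cycle and no edge $\leftrightarrow$ between a node and one of its ancestors.

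An inner node of a path is a *collider* if both of its edges on the path point into it. A path is *open* given $Z$ if each collider is an ancestor of a node in $Z$ and no other inner node is in $Z$. Nodes $a,b\notin Z$ are *connected* given $Z$ if such a path joins them, and *separated* by $Z$ otherwise. An ancestral graph is *maximal* if every nonadjacent pair is separated by some set.

A path $x,q_1,\dots,q_p,c,y$ with $p\ge1$ is *discriminating* for $c$ if $x$ and $y$ are nonadjacent and each $q_i$ is a collider on the path and a parent of $y$. For $p=0$, the same condition defines an *unshielded triple*. The *moral graph* of a DAG is obtained by joining any two parents of a common child and dropping all directions.

We use three standard results.

* **F1** (Lauritzen et al. 1990). In a DAG, $Z$ separates $a$ and $b$ iff it meets every path between them in the moral graph of the subgraph induced by the ancestors of $\{a,b\}\cup Z$. In particular, an open *walk* suffices for connection, since skipping its colliders gives a walk in this moral graph that avoids $Z$.
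* **F2** (Richardson and Spirtes 2002). Every causal model $D$ has the same separations over $V$ as an ancestral graph on $V$. Each edge of that graph is $a\to b$ if $a$ is an ancestor of $b$ in $D$, and $a\leftrightarrow b$ if neither node is an ancestor of the other. Conversely, replacing each edge $\leftrightarrow$ of an ancestral graph by a latent common parent preserves the separations and ancestral relations over $V$.
* **F3** (Spirtes and Richardson 1996; see also Zhang 2008). Two maximal ancestral graphs with the same adjacencies have the same separations if they agree on whether $c$ is a collider, for every unshielded triple with middle node $c$ and every path that is discriminating for $c$ in both.

For a partial order $\preceq$ on $V$, we read $a\preceq b$ as "$a$ is an ancestor of $b$". We write $a\preceq Z$ if $a\preceq z$ for some $z\in Z$, and $a\not\preceq Z$ otherwise. Let $\mathrm{An}(Z)=\{a:a\preceq Z\}$ and let $\mathrm{De}(Z)$ be the corresponding set of descendants. We omit braces, as in $\mathrm{An}(a,b)$, and abbreviate $Z\cup\{c\}$ by $Zc$.

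## 3 Ancestral Structures Faithful to CI Statements

**Definition 1.** A *$k$-structure* over $V$ is a pair $(\mathcal I,\preceq)$. Here $\preceq$ is a partial order on $V$, and $\mathcal I$ is a set of statements $(a\perp b\mid Z)$ with $a\ne b$, $Z\subseteq V\setminus\{a,b\}$ and $|Z|\le k$. Statements are symmetric in $a$ and $b$, and $|Z|$ is their *order*. We write $(a\not\perp b\mid Z)$ if a statement of order at most $k$ is not in $\mathcal I$.

**Definition 2.** A causal model or ancestral graph *realizes* $(\mathcal I,\preceq)$ if $\mathcal I$ is its set of separations of order at most $k$ over $V$ and $\preceq$ is its ancestor relation on $V$. By F2, both kinds of graph realize the same structures.

The ACI rules are the following, for distinct $a,b,c,d\notin Z$:

* **A1.** $(a\perp b\mid Zc)\wedge(a\not\perp b\mid Z)\Rightarrow c\preceq\{a,b\}\cup Z$.
* **A2.** $(a\perp b\mid Z)\wedge(a\not\perp b\mid Zc)\Rightarrow c\not\preceq\{a,b\}\cup Z$.
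* **A3.** $(a\perp b\mid Z)\wedge a\not\preceq Z\Rightarrow a\not\preceq b$.
* **A4.** $(a\perp b\mid Z)\wedge(a\not\perp b\mid Zc)\Rightarrow(a\not\perp c\mid Z)$.
* **A5.** $(a\perp b\mid Zc)\wedge(a\not\perp b\mid Z)\Rightarrow(a\not\perp c\mid Z)$.
* **A6.** $(a\perp b\mid Zc)\wedge(a\not\perp b\mid Z)\wedge(a\perp c\mid Zd)\Rightarrow(a\perp b\mid Zd)$.
* **A7.** $(a\perp b\mid Z)\wedge(a\not\perp c\mid Z)\wedge(c\not\perp b\mid Z)\Rightarrow(a\not\perp b\mid Zc)$.

They hold in every causal model (Magliacane et al. 2016, Lemmas 1 and 2). An *ACI solution* is an $(n-2)$-structure that satisfies them. ACI *deduces* a statement from an input if the statement holds in all ACI solutions satisfying the input. The statement is *identifiable* if it holds in all causal models satisfying the input.

Applying A7 and then A2 gives the rule of Wienöbst and Liśkiewicz (2020, Lemma 2):

* **L.** $(a\perp b\mid Z)\wedge(a\not\perp c\mid Z)\wedge(c\not\perp b\mid Z)\Rightarrow c\not\preceq\{a,b\}\cup Z$.

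For higher orders we introduce one more rule.

* **N.** Let $a,b\notin Z$ and $u,v\in Z$ be distinct, with $u\not\preceq\{a,v\}$ and $v\not\preceq\{b,u\}$. If
$$(a\not\perp u\mid Z\setminus\mathrm{De}(u)),\qquad(u\not\perp v\mid Z\setminus\mathrm{De}(u,v)),\qquad(v\not\perp b\mid Z\setminus\mathrm{De}(v)),$$
then $(a\not\perp b\mid Z)$.

Removing the descendants of a node from the conditioning set forces a connecting path to point into that node. We take this device from Lemma 4 of Wienöbst and Liśkiewicz. Rule N plays the role of the inferred blocking nodes of Claassen and Heskes, but it has a fixed number of premises.

**Lemma 1.** *Rule N holds in every causal model.*

*Proof.* Consider one of the three dependence premises, and let $U$ be $\{u\}$, $\{u,v\}$ or $\{v\}$ accordingly. Let $\pi$ be a path that witnesses it. Every node of $\pi$ is an ancestor of an endpoint or of a node in $Z\setminus\mathrm{De}(U)$. By acyclicity and the premises on $\preceq$, neither an endpoint nor a node in $Z\setminus\mathrm{De}(U)$ is a proper descendant of a node in $U$. So $\pi$ contains no such descendant.

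Consequently, $\pi$ points into each endpoint that lies in $U$, and none of its inner non-colliders is in $Z$. Concatenating the three paths gives a walk from $a$ to $b$ with colliders at the junctions $u,v\in Z$. This walk is open given $Z$, and F1 applies. ∎

**Definition 3.** A $k$-structure is *coherent* if it satisfies all instances of A1–A7, L and N whose CI statements have order at most $k$.

Every realizable structure is coherent. For $k\le1$, rule N has no instances, so coherence involves only consequences of the ACI rules.

## 4 Determining the Graph

To realize a structure, we insert every edge that its CIs permit and let the partial order determine the type of each edge.

**Definition 4.** The graph $H(\mathcal I,\preceq)$ has node set $V$. Two nodes $a,b$ are adjacent iff $\mathcal I$ contains no statement $(a\perp b\mid Z)$. Their edge is $a\to b$ if $a\prec b$, it is $a\leftarrow b$ if $b\prec a$, and it is $a\leftrightarrow b$ otherwise.

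The main technical step is that these edges destroy no independence.

**Proposition 1.** *Let $(\mathcal I,\preceq)$ be a coherent $k$-structure and $H=H(\mathcal I,\preceq)$. Then $H$ is ancestral, its ancestor relation is $\preceq$, and every statement in $\mathcal I$ is a separation in $H$.*

It remains to determine whether $H$ can have too many separations.

**Definition 5.** A triple $(a,b,Z)$ with $|Z|\le k$ is a *gap* if $Z$ separates $a$ and $b$ in $H$, although $(a\not\perp b\mid Z)$ holds in $\mathcal I$.

By Proposition 1, a coherent structure without gaps is realized by $H$.

## 5 Determining the Ancestral Relations

### 5.1 Independencies of Order at Most One

At orders zero and one, the rules exclude all gaps. No assumption on the origin of $\mathcal I$ is needed.

**Theorem 1.** *For $k\le1$, a $k$-structure is realizable iff it is coherent.*

**Corollary 1.** *Consider an input consisting of independence and dependence statements of order at most one, together with any ancestral and non-ancestral relations.*

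1. *ACI deduces an ancestral or non-ancestral relation iff it is identifiable. In particular, ACI is order-1-complete.*
2. *For any weights on the input statements, the minimum total weight of violated statements is the same over ACI solutions as over causal models.*

*Proof.* Truncating an ACI solution to order one gives a coherent 1-structure, which is realizable by Theorem 1. Conversely, every causal model gives an ACI solution. Hence both classes induce the same 1-structures, and both claims depend only on these. ∎

The confidence score of ACI for a relation is the difference of two such minima, one with the relation forbidden and one with it enforced. At order one, it therefore equals the score obtained by exact optimization over acyclic graphs with latent confounders.

The derivation of L for $|Z|=1$ passes through a dependence of order two. This dependence is inferred by A7 and is never tested. The rules as stated allow this step, and it is necessary.

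To see this, take $\mathcal I=\{(c\perp d\mid a)\}$ from the introduction, an example due to Wienöbst and Liśkiewicz, with the order generated by $b\prec a\prec c$ and $a\prec d$. It satisfies all instances of A1–A7 that mention only statements of order at most one, but it violates L.

### 5.2 A Complete Rule Set for Every Order

**Proposition 2.** *For every $k\ge2$, there is an ancestral relation among five variables that is identifiable from oracle CIs of order at most $k$, but is not deduced by ACI.*

*Proof.* Consider the ancestral graph with the edges
$$v\to w\to a,\qquad a\leftrightarrow u\leftrightarrow v,\qquad u\to b\leftarrow v.$$
It satisfies $(a\perp v\mid w)$, $(a\perp b\mid u,v)$ and $(a\not\perp b\mid v)$. Adjacent nodes are dependent given every set.

We first show that $v\preceq b$ is identifiable. Rule L gives $u\not\preceq\{a,v\}$, and A1 then gives $u\preceq b$. If $v\not\preceq b$, then also $v\not\preceq u$. Rule N with $Z=\{u,v\}$ now yields $(a\not\perp b\mid u,v)$, a contradiction.

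Next, combine the true CIs of all orders with the order $\preceq'$ generated by $v\prec' w\prec' a$ and $u\prec' b$. This is the true order with the single relation $v\prec b$ removed. Rules A4–A7 do not mention the order, and removing a relation cannot violate A2. For A1 and A3, only instances about the descendants of $v$ can be affected.

* A violation of A1 requires an independent pair that contains none of $v,w,a$. The only candidate is $u,b$, and these nodes are adjacent.
* A violation of A3 requires $v$ to be separated from $w$ or $a$ by a set that contains neither of them. The path $v\to w\to a$ excludes this.

Thus we have an ACI solution in which $v$ is not an ancestor of $b$. ∎

For oracle inputs, N is the only rule that is missing.

**Theorem 2.** *Let $k\ge0$, let $\mathcal I$ be the set of separations of order at most $k$ of some causal model, and let $\preceq$ be any partial order on $V$. Then $(\mathcal I,\preceq)$ is realizable iff it is coherent. In this case, $H(\mathcal I,\preceq)$ realizes it.*

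**Corollary 2.** *For every $k$, ACI extended by N deduces all ancestral and non-ancestral relations that are identifiable from oracle CIs of order at most $k$. This remains true under arbitrary background knowledge about the ancestor relation.*

*Proof.* By Theorem 2 and soundness, the partial orders admitted by the rules are exactly the ancestor relations of causal models with the given CIs. Background knowledge selects the same subset from both sets. ∎

Theorem 2 also shows that an arbitrary $k$-structure is realizable iff $H(\mathcal I,\preceq)$ realizes it. For fixed $k$, this can be checked in polynomial time.

## 6 The Limits of Local Rules

Theorem 1 applies to any set of statements, whereas Theorem 2 assumes that $\mathcal I$ comes from a causal model. This assumption cannot simply be dropped.

For example, take $\mathcal I=\{(a\perp b\mid c,d),(a\perp c\mid b,d)\}$ over four variables, with $b\prec c\prec d\prec a$. Rules A1, A3 and A5 hold, and no instance of another rule has true premises. So this 2-structure is coherent. But $(a,b,\{d\})$ is a gap, and hence it is not realizable.

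We therefore ask whether further rules can give an analogue of Theorem 1. The *restriction* of a structure to $R\subseteq V$ keeps the statements and order relations that mention only variables in $R$. Restrictions of realizable structures are realizable, since the other variables can be declared latent.

**Theorem 3.**

1. *For $k\le2$, a $k$-structure is realizable iff all of its restrictions to at most seven variables are realizable.*
2. *For every $k\ge3$ and every $r$, there is a non-realizable $k$-structure whose restrictions to at most $r$ variables are all realizable.*

Thus, at order two, finitely many rules suffice: one forbids each non-realizable structure on at most seven variables. From order three on, every sound system whose rule instances involve boundedly many variables accepts some non-realizable structure.

## 7 Discussion

We have shown that, at order one, ACI loses nothing by replacing graphs with partial orders, even when the test results contradict each other. At higher orders it misses identifiable relations, and rule N recovers all of them from oracle inputs. For arbitrary inputs of order at least three, an exact method must check conditions that involve unboundedly many variables.

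Our results concern the rules as published, rather than a particular implementation, and they do not bound the running time of the optimization. It would be useful to find a short explicit rule list for order two, where we do not know whether seven variables are necessary. Extensions to feedback and selection bias also remain open.

# Appendix

## A Proofs of Completeness

Throughout this section, $(\mathcal I,\preceq)$ is a coherent $k$-structure and $H=H(\mathcal I,\preceq)$. The symbols $\perp$ and $\not\perp$ refer to $\mathcal I$. We first reduce conditioning sets to ancestors.

**Lemma 2.** *Suppose that $(a\perp b\mid Z)$. If $c$ is a maximal element of $Z\setminus\mathrm{An}(a,b)$, then $(a\perp b\mid Z\setminus\{c\})$. Consequently, $(a\perp b\mid Z\cap\mathrm{An}(a,b))$.*

*Proof.* By transitivity and maximality, $c\not\preceq\{a,b\}\cup(Z\setminus\{c\})$. The first claim follows from A1, and the second by repeating this step. ∎

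**Lemma 3.** *The graph $H$ is ancestral and has ancestor relation $\preceq$.*

*Proof.* Let $a\prec b$ with no element strictly between them, and suppose that $a$ and $b$ are nonadjacent. Lemma 2 gives $(a\perp b\mid Z)$ with $Z\subseteq\mathrm{An}(b)$. By A3, some $z\in Z$ satisfies $a\prec z\prec b$, a contradiction. Hence $a\to b$ is an edge.

So the directed edges generate $\preceq$. Bidirected edges join incomparable nodes by definition. ∎

The next lemma is the only step of the completeness proofs that applies rule N.

**Lemma 4.** *Let $a,b\notin Z$ and $|Z|\le k$. If $H$ has a path between $a$ and $b$ whose inner nodes are all colliders and all in $Z$, then $(a\not\perp b\mid Z)$.*

*Proof.* We use induction on $|Z|$. Let $a,z_1,\dots,z_m,b$ be the path. For $m=0$, the claim is the definition of adjacency. Let $m\ge1$ and suppose that $(a\perp b\mid Z)$. There are two cases.

*Case 1: $Z\not\subseteq\mathrm{An}(a,b)$.* Lemma 2 gives $c\in Z$ with $(a\perp b\mid Z')$, where $Z'=Z\setminus\{c\}$. If $c$ is not on the path, this contradicts the induction hypothesis. Otherwise, the hypothesis applies to the two subpaths ending in $c$ and gives $(a\not\perp c\mid Z')$ and $(c\not\perp b\mid Z')$. Then A7 yields $(a\not\perp b\mid Z)$, a contradiction.

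*Case 2: $Z\subseteq\mathrm{An}(a,b)$.* The arrowheads at $z_1$ and $z_m$ mean that $z_1\not\preceq a$ and $z_m\not\preceq b$. Choose

* $v=z_j$ maximal among the $z_l$ with $z_m\preceq z_l$, and then
* $u=z_i$ maximal among the $z_l$ with $l\le j$ and $z_1\preceq z_l$.

By transitivity, $v\not\preceq b$ and $u\not\preceq a$. Hence $v\preceq a$ and $u\preceq b$. It follows that $u$ and $v$ are distinct and incomparable, and that $i<j$.

By maximality, no inner node of the path is a proper descendant of $v$, and none of $z_1,\dots,z_j$ is a proper descendant of $u$. So the subpaths from $a$ to $u$, from $u$ to $v$ and from $v$ to $b$ have their inner nodes in
$$Z\setminus\mathrm{De}(u),\qquad Z\setminus\mathrm{De}(u,v),\qquad Z\setminus\mathrm{De}(v),$$
respectively. These sets are smaller than $Z$, so the induction hypothesis supplies the three dependence premises of N. We obtain $(a\not\perp b\mid Z)$, a contradiction. ∎

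*Proof of Proposition 1.* By Lemma 3, it remains to show that a path between $a$ and $b$ that is open in $H$ given $Z$, with $|Z|\le k$, implies $(a\not\perp b\mid Z)$. List the nodes of the path outside $Z$, in order, as $a=p_0,\dots,p_t=b$. This sequence has two properties.

1. Consecutive terms are dependent given $Z$. Indeed, all nodes between them lie in $Z$ and are therefore colliders, so Lemma 4 applies.
2. Each inner term satisfies $p_i\preceq\{p_{i-1},p_{i+1}\}\cup Z$. Indeed, a collider is an ancestor of $Z$. A non-collider is a parent of a neighbor on the path, and this neighbor is in $Z$ or is one of $p_{i-1},p_{i+1}$.

If $t>1$, delete a term $p_i$ that is $\preceq$-minimal among the inner terms. By the two properties and L, we have $(p_{i-1}\not\perp p_{i+1}\mid Z)$, so property 1 is preserved. No remaining inner term is an ancestor of $p_i$, so property 2 is preserved as well. Repeating this step leaves only $a$ and $b$, and property 1 gives the claim. ∎

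Since $H$ is ancestral, its own separations satisfy all the rules with respect to $\preceq$, by F2 and soundness. We refer to this as applying a rule *in $H$*.

*Proof of Theorem 1.* We show that a coherent structure has no gap. For $k=0$, dependent nodes are adjacent, so there is none. Let $k=1$.

*Gaps of order zero.* Choose a gap $(a,b,\emptyset)$ with $|\mathrm{An}(a,b)|$ minimal. Since $a$ and $b$ are separated in $H$ by the empty set, they are incomparable and nonadjacent. Thus $(a\perp b\mid s)$ for some $s$. By A1 we may assume $s\prec a$, and A5 gives $(s\not\perp b)$.

As $\mathrm{An}(s,b)\subseteq\mathrm{An}(a,b)\setminus\{a\}$, the triple $(s,b,\emptyset)$ is not a gap. So $s$ is connected to $b$ in $H$. It is also connected to $a$ by a directed path. Rule L in $H$ now contradicts $s\prec a$. Hence $\mathcal I$ and $H$ agree on all statements of order zero.

*Gaps of order one.* Let $(a,b,\{w\})$ be a gap. If $(a\perp b)$, then A4 gives $(a\not\perp w)$ and $(b\not\perp w)$. These three statements also hold in $H$, where A7 shows that $a$ and $b$ are connected given $w$. This is impossible. So every gap satisfies $(a\not\perp b)$, and its endpoints are joined in $H$ by a path $\pi$ without colliders.

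Choose the gap and $\pi$ so that $\pi$ is as short as possible. Since $a$ and $b$ are nonadjacent, $(a\perp b\mid s)$ holds for some $s\ne w$. By Proposition 1, $s$ is an inner node of $\pi$. From $(a\not\perp b\mid w)$ and A6 we obtain
$$(a\not\perp s\mid w)\quad\text{and}\quad(b\not\perp s\mid w).$$
On the other hand, A1 gives $s\preceq\{a,b\}$. By L in $H$, the node $w$ separates $s$ from $a$ or from $b$. This is a gap whose endpoints are joined by a proper subpath of $\pi$, a contradiction. ∎

*Proof of Theorem 2.* Realizable structures are coherent, so only the converse needs proof. Let $D$ be a causal model whose separations of order at most $k$ are $\mathcal I$, and let $\preceq_D$ be its ancestor relation on $V$. Then $(\mathcal I,\preceq_D)$ is coherent. Put $H_0=H(\mathcal I,\preceq_D)$.

The ancestral graph that F2 associates with $D$ is a subgraph of $H_0$, because its adjacent nodes are never separated and its edge types follow $\preceq_D$. Its open paths remain open in $H_0$. Together with Proposition 1, this shows that the separations of order at most $k$ in $H_0$ are exactly $\mathcal I$.

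We now compare $H$ with $H_0$. They have the same adjacencies. For nonadjacent $x,y$, choose $Z$ with $(x\perp y\mid Z)$. By Proposition 1, this set separates $x$ and $y$ in both graphs. In particular, both graphs are maximal.

Let $x,q_1,\dots,q_p,c,y$ be an unshielded triple or a path that is discriminating for $c$ in both graphs. In either graph, induction on $i$ shows that $q_i\in Z$, since otherwise the path $x,q_1,\dots,q_i,y$ would be open. The whole path is not open either, so $c$ is a collider on it iff $c\notin Z$. This condition is the same for both graphs.

By F3, $H$ and $H_0$ have the same separations. With Lemma 3, it follows that $H$ realizes $(\mathcal I,\preceq)$. ∎

## B Proof of Theorem 3

### B.1 The Case $k\le2$

Suppose that all restrictions of $(\mathcal I,\preceq)$ to at most seven variables are realizable. Every rule instance in Definition 3 involves at most $k+3\le5$ variables, so the structure is coherent. For $k\le1$, Theorem 1 applies.

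Let $k=2$ and suppose that there is a gap. Choose a gap $(a,b,Z)$ that minimizes the size of $A=\mathrm{An}(\{a,b\}\cup Z)$ and, subject to this, the size of $Z$.

*Step 1. Every gap $(p,q,Z)$ with this set $Z$ and with $p,q\in A$ satisfies $\mathrm{An}(p,q)=A$.*

By minimality, $\mathrm{An}(\{p,q\}\cup Z)=A$. Suppose that $Z\setminus\mathrm{An}(p,q)$ is nonempty. Let $c$ be a maximal element of it and put $Z'=Z\setminus\{c\}$.

By A1 in $H$, the set $Z'$ separates $p$ and $q$. By A7 in $H$, it also separates $c$ from one of them, say $p$. By minimality, neither triple is a gap, so $(p\perp q\mid Z')$ and $(p\perp c\mid Z')$. Now A4 gives $(p\perp q\mid Z)$, a contradiction.

Call $S\subseteq A\setminus\{a,b\}$ a *cut* if $|S|\le2$ and $(a\perp b\mid S)$. Since $a$ and $b$ are nonadjacent, a cut exists by Lemma 2.

*Step 2. Every cut $S$ contains a node $s\notin Z$ such that $(a,s,Z)$ or $(s,b,Z)$ is a gap.*

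Take a causal model realizing the restriction to $\{a,b\}\cup Z\cup S$. It contains a path between $a$ and $b$ that is open given $Z$. By Step 1, all nodes of $Z\cup S$ are ancestors of $\{a,b\}$. Skipping the colliders thus gives a path in the moral graph of the ancestors of $\{a,b\}$, and by F1 this path meets $S$.

So some $s\in S$ is a non-collider on the open path. Then $s\notin Z$, and the two subpaths give $(a\not\perp s\mid Z)$ and $(s\not\perp b\mid Z)$. Since $s\preceq\{a,b\}$, rule L in $H$ shows that one of these triples is a gap.

*Step 3. We may assume that $A=\mathrm{An}(b)$. Then every cut contains a node that is nonadjacent to $b$.*

Apply Step 2 to any cut. By symmetry, assume that $(s,b,Z)$ is a gap. Step 1 gives $a\preceq s$ or $a\preceq b$. In the first case $s\not\preceq a$, so $s\preceq b$. Thus $a\preceq b$ in both cases, and $A=\mathrm{An}(b)$.

For any node $s$ of any cut, we now have $b\notin\mathrm{An}(a,s)$. By Step 1, $(a,s,Z)$ is not a gap. So Step 2 always produces a gap $(s,b,Z)$, and its endpoints are nonadjacent.

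*Step 4. Cuts can be compared within small realizations.*

For a cut $S$, let $X(S)$ consist of $a$ and all $x\in A\setminus(S\cup\{a\})$ with $(a\not\perp x\mid S)$. Let $R\subseteq A$ contain $a$ and $b$, with $|R|\le7$. Realize the restriction to $R$, delete all non-ancestors of $b$, and let $M_R$ be the moral graph of the result. By F1, a statement $(x\perp b\mid T)$ within $R$, with $|T|\le2$, holds iff $T$ meets all paths from $x$ to $b$ in $M_R$.

Let $S\subseteq R$ be a cut and let $K$ be the component of $a$ in $M_R-S$. We claim that
$$X(S)\cap R=K\cap R.\tag{1}$$
Each node of $K$ has a directed path to $b$, which must meet $S$. So $K$ consists of ancestors of $S$. All children of nodes in $K$ lie in $K\cup S$, so every edge of $M_R$ within $K$ is present in the moral graph of the ancestors of $S$. By F1, this proves $\supseteq$. The other inclusion holds because every moral graph occurring in F1 is a subgraph of $M_R$.

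*Step 5. A cut with the largest set $X(S)$ can be improved.*

Choose a cut $S$ that maximizes $|X(S)|$ and, subject to this, minimizes $|S|$. By Step 3 and Lemma 2, there are $s\in S$ and $S'\subseteq A$ with $|S'|\le2$ and $(s\perp b\mid S')$.

The set $S\setminus\{s\}$ is not a cut. Otherwise, (1) applied to the sets $R=\{a,b,x\}\cup S$ would give $X(S)\subseteq X(S\setminus\{s\})$, contrary to the choice of $S$.

Define
$$S''=\begin{cases}S'&\text{if }S'\cap X(S)=\emptyset,\\ (S\setminus\{s\})\cup(S'\setminus X(S))&\text{otherwise.}\end{cases}$$
In both cases $|S''|\le2$. This is where we need $k=2$.

Fix $x\in X(S)$ and put $R=\{a,b,x\}\cup S\cup S'$, which has at most seven elements. Let $K$ be the component of $a$ in $M_R-S$. Since $S\setminus\{s\}$ is not a cut, $K\cup\{s\}$ is connected. By (1), it avoids $S''$.

We show that $S''$ meets every path from $a$ to $b$ in $M_R$. In the first case, a path avoiding $S''=S'$ would, together with $K\cup\{s\}$, connect $s$ to $b$ outside $S'$. In the second case, the last node in $K\cup S$ of a path avoiding $S''$ must be $s$. The rest of the path avoids both $K$ and $S'\setminus K$, so it again connects $s$ to $b$ outside $S'$. Both contradict $(s\perp b\mid S')$.

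Hence $S''$ is a cut, and (1) gives $x,s\in X(S'')$. Since $S''$ does not depend on $x$, we obtain $X(S)\cup\{s\}\subseteq X(S'')$. This contradicts the choice of $S$. So there is no gap, and $H$ realizes the structure. ∎

### B.2 The Case $k\ge3$

We construct many DAGs with the same ancestor relation, almost all of which agree on any given statement. Their common answers define the required structure.

*The base graph.* There are arbitrarily large connected 3-regular graphs $B$ with edge expansion at least some fixed $h>0$ (Hoory, Linial, and Wigderson 2006). This means that at least $h|U|$ edges leave each set $U$ of at most half the vertices.

Deleting at most $k+1$ vertices leaves at most $3(k+1)$ components. Any union of them with at most half the vertices has size at most $3(k+1)/h$. So, for large $B$, one component contains all but $\gamma$ vertices of $B$, where $\gamma$ depends only on $k$ and $h$.

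Choose a spanning tree of $B$ and an edge $f$ outside it. Root the tree at an endpoint $\rho$ of $f$. Let $W$ consist of all pairs $(t,e)$ of a vertex $t$ and an incident edge $e$. For $t\ne\rho$, the *exit* of $t$ is $(t,e)$, where $e$ leads to the parent of $t$ in the tree. The exit of $\rho$ is $w=(\rho,f)$. Define a directed graph $D_0$ on $W$ as follows.

* For each $t$, the two other nodes belonging to $t$ point to its exit.
* For each tree edge $e$ from $t$ to its parent $t'$, add $(t,e)\to(t',e)$.
* For each non-tree edge $e=tt'$ other than $f$, join $(t,e)$ and $(t',e)$ in an arbitrary direction.

The edges of the first two kinds form a spanning tree directed towards $w$. The tails of the remaining edges have no parents. So $D_0$ is a DAG in which every node is an ancestor of $w$.

Only exits have more than one parent. The moral graph $M$ of $D_0$ therefore consists of one triangle for each vertex of $B$ and one edge for each edge of $B$ other than $f$. Its maximum degree is three.

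For $|Z|\le k$, the graph $M-Z$ has a component $C_Z$ that contains all but at most $3\gamma$ nodes of $W$. To see this, delete from $B$ the root and the vertices whose triangles meet $Z$. For large $B$, this component is unique and has more than one node.

*The structure.* Let $V=W\cup\{y\}$. For $x\in W\setminus\{w\}$, obtain $D_x$ from $D_0$ by adding $w\to y$ and $x\to y$. All these DAGs have the same ancestor relation $\preceq$.

Consider a statement $(a\perp b\mid Z)$ of order at most $k$. If it does not mention $y$, then by F1 it has the same truth value in all $D_x$. Otherwise, F1 evaluates it in the graph $M$ with the additional edges $wy$, $xy$ and $xw$.

For $x\in C_Z\setminus\{w\}$, and after deleting $Z$, these edges merge $C_Z$ with the components of those nodes among $w,y$ that are not in $Z$. The resulting partition does not depend on $x$. So the statement has a common truth value in all $D_x$ with $x\in C_Z\setminus\{w\}$. We define $\mathcal I$ by these common values.

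*Small restrictions are realizable.* Choose $B$ so large that $|W|>3\gamma\,2^r+1$. For $|R|\le r$, some $x\ne w$ then lies in $C_Z$ for all $Z\subseteq R$ with $|Z|\le k$. The DAG $D_x$, with all nodes outside $R$ latent, realizes the restriction to $R$.

*The whole structure is not realizable.* Let $p\in W\setminus\{w\}$ and let $Z$ be its neighborhood in $M$. Then $|Z|\le3\le k$. The node $p$ is isolated in $M-Z$, so $p\notin C_Z$, and the additional edges leave it isolated. Hence $(p\perp y\mid Z)$ belongs to $\mathcal I$.

It follows that $w\to y$ is the only edge at $y$ in $H(\mathcal I,\preceq)$. In that graph, $w$ therefore separates $y$ from every other node. But for $x\in C_{\{w\}}$, the edge $x\to y$ of $D_x$ gives $(x\not\perp y\mid w)$ in $\mathcal I$. Thus $H(\mathcal I,\preceq)$ does not realize the structure. By Theorem 2, no causal model does. ∎
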